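# How Far Past Its Threshold Can a Refuter Learn?

Claude

*Autonomous unpublished manuscript*

In the distribution-specific setting, a test that uses $m$ examples to tell correlation $\delta$ from random labels yields an agnostic learner. Nimavat [1] showed that its excess error can be pushed below $\delta/2$, by $1/m^4$. We determine how large this gain can be for each fixed $\delta\in(0,1)$. For black-box learners using $q\ge\mathrm{poly}(m)$ examples and calls, the optimal gain is $\Theta(\min\{\ln q/m,\,1/\sqrt m\})$. We find the leading constant when $\ln m\ll\ln q\ll\sqrt m$ and when $q$ is unlimited. Assuming Learning with Errors (LWE), we also construct instances on which no uniform polynomial-time learner gains $m^{-0.99}$, even with the code of the test.

## 1 Introduction

Refutation asks whether the labels of a sample are pure noise or correlate with some concept in a class. It looks easier than learning, but Vadhan [3] and Kothari and Livni [2] showed that efficient refutation gives efficient improper learning. Nimavat [1] sharpened the distribution-specific version. He observed that a refuter for correlation $\delta$ cannot notice a tiny change in the labels, so it also works slightly below $\delta$. Its learner therefore has excess error *strictly less* than $\delta/2$. We call the difference the *gain*. It is what allows the equivalence in [1] to reach the realizable case.

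How large is the gain? The proof in [1] gives $1/m^4$. Applying its argument to one run of the refuter, instead of the whole learner, gives order $1/m$. On the other hand, $m$ examples measure a correlation only to precision about $1/\sqrt m$, which suggests that much more is available.

In this note we show that the gain $1/\sqrt m$ is always available, but can be exponentially expensive. In a black-box reduction, each further $1/m$ of gain multiplies the cost by essentially $(1+\delta)/(1-\delta)$. Under LWE, the obstruction persists for uniform polynomial-time learners that are not black-box. Section 4 compares these results with earlier work.

## 2 Preliminaries

Let $\mathcal C$ be a class of functions $\{\pm1\}^n\to\{\pm1\}$, let $\mathcal D$ be a distribution on $\{\pm1\}^n$, and write $\langle g,h\rangle=\mathbf E_{\mathcal D}[gh]$. We fix $\delta\in(0,1)$ and take $m$ sufficiently large. Hidden constants may depend on $\delta$ and other fixed parameters, but never on $n$. With $\Phi$ the standard normal distribution function, put
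$$w_0=\frac{1-\delta}2,\qquad \Lambda=\ln\frac{1+\delta}{1-\delta}=\ln\frac{1-w_0}{w_0},\qquad z=\Phi^{-1}(2/3)\approx0.43 .$$
We write $t_+=\max\{t,0\}$, and $\mathrm{clip}(t)$ for the point of $[-1,1]$ nearest to $t$.

**Definition 1** *For $f:\{\pm1\}^n\to[-1,1]$, the* extension *$\mathcal D_f$ is the law of $(x,y)$ with $x\sim\mathcal D$, $y\in\{\pm1\}$ and $\mathbf E[y\mid x]=f(x)$. A hypothesis $h$ has error $(1-\langle h,f\rangle)/2$ on it; a randomized hypothesis is identified with its mean. We put $\mathsf{cor}^*(f)=\max_{c\in\mathcal C}\langle c,f\rangle$.*

Thus $\mathcal D_0$ has uniformly random labels.

**Definition 2** *Let $\mathcal R$ be a $\{0,1\}$-valued function of $m$ examples and random coins. Let $F(f)$ be the probability that it accepts (outputs $1$) on $m$ independent examples from $\mathcal D_f$. It is a $(\delta,m)$-*refuter *if $F(0)\le1/3$, and $F(f)\ge2/3$ whenever $\mathsf{cor}^*(f)\ge\delta$.*

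**Definition 3** *A learner has* gain *$\gamma$ if, given examples from any extension $\mathcal D_f$, with probability at least $3/4$ it outputs $h$ whose error exceeds the best error in $\mathcal C$ by at most $\delta/2-\gamma$. Equivalently,*
$$\langle h,f\rangle\ \ge\ \mathsf{cor}^*(f)-\delta+2\gamma .$$

**Definition 4** *A* black-box learner *gets $n$, examples, and oracle access to $\mathcal R$, whose coins it may choose. Its hypothesis may also call $\mathcal R$. It must achieve its gain for all $n,\mathcal C,\mathcal D$ and every $(\delta,m)$-refuter. Its* cost *is the worst-case total number of examples, calls during training, and calls in one evaluation of the hypothesis. Let $Q(m,\gamma)\le\infty$ be the least cost of gain $\gamma$.*

Computation is free in this definition, which strengthens the lower bounds. The learners we construct spend only $\mathrm{poly}(n,m)$ time per example or call, apart from running $\mathcal R$.

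The lower bounds use one simple estimate. Let $\mathcal D$ be uniform, and let $f$ consist of independent uniform signs on some set and vanish elsewhere. If $h$ depends on $f$ only through $q$ examples, then
$$\mathbf E\,|\langle h,f\rangle|\ \le\ q2^{-n}+2^{-n/2}. \tag{1}$$
Indeed, the points seen contribute at most $q2^{-n}$, and the contribution of the others has second moment at most $2^{-n}$.

## 3 Main Result

The following theorem gives the price of the gain.

**Theorem 3.1** *Fix $\delta\in(0,1)$ and $\eta\in(0,z)$. There is $\kappa>0$ such that, for all large $m$:*

*(a) $\ln Q(m,k/m)=\Lambda k\pm O(\sqrt k+\ln m)$ for every integer $1\le k\le\kappa\sqrt m$;*

*(b) $Q\big(m,(z-\eta)\sqrt{(1-\delta)/m}\,\big)=2^{\Theta(\sqrt m)}$;*

*(c) $Q\big(m,(z+\eta)\sqrt{(1-\delta)/m}\,\big)=\infty$.*

It combines two algorithms with two matching examples, which are proved in Sections 3.1–3.4.

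**Lemma 3.2** *For $1\le k\le\kappa\sqrt m$, some black-box learner has gain $k/m$ and cost at most $\exp(\Lambda k+O(\sqrt k+\ln m))$.*

**Lemma 3.3** *For $1\le k\le m^{2/3}$, every black-box learner with gain $k/m$ has cost at least $\exp(\Lambda k-O(\sqrt k+\ln m))$, even if $\mathcal D$ is known to be uniform.*

**Lemma 3.4** *Some black-box learner has gain $(z-\eta)\sqrt{(1-\delta)/m}$, using $\mathrm{poly}(m)$ examples and $2^{O(\sqrt m)}$ calls.*

**Lemma 3.5** *Let $\mathcal D$ be uniform and $2^n\ge(1000qm)^2$. There is a class with an efficient $(\delta,m)$-refuter for which no learner with $q$ examples, black-box or not, has gain $(z+\eta)\sqrt{(1-\delta)/m}$.*

Solving these bounds for the gain gives the following.

**Corollary 3.6** *There is $C=C(\delta)$ such that the best black-box gain at cost $q\ge m^C$ is $\Theta(\min\{\ln q/m,\,1/\sqrt m\})$. It is $(1+o(1))\ln q/(\Lambda m)$ when $\ln m\ll\ln q\ll\sqrt m$.*

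In particular, polynomial cost gives excess error $\delta/2-\Theta(\ln m/m)$ and no less.

### 3.1 From Refutation to Learning by Flipping Labels — Proof of Lemma 3.2

The plan is to flip a few labels in the hope of correcting them, as in Chase decoding [7]. The flipped examples are too few to set off the refuter when all other labels are random. So if they set it off together with the true labels, the refuter must be sensitive to the true labels, and we can extract a predictor.

By shuffling its input, we assume that the acceptance probability of $\mathcal R$ is symmetric in the examples. For a list $Z$ of $j\le m$ examples, called *hints*, let $F_Z(f)$ be the acceptance probability on $Z$ together with $m-j$ independent examples from $\mathcal D_f$. Put $\mathrm{gap}(Z)=F_Z(f)-F_Z(0)$.

For $j<m$, define a random hypothesis $g_Z$ as follows. Choose $i\in[m-j]$ uniformly. Draw a list $A$ of $i-1$ examples from $\mathcal D_f$ and a list $A'$ of $m-j-i$ examples from $\mathcal D_0$, and fix random coins for $\mathcal R$. Set
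$$g_Z(x)=\tfrac12\big[\mathcal R(Z,A,(x,+1),A')-\mathcal R(Z,A,(x,-1),A')\big].$$
The next claim is Yao's hybrid argument [6], as used in [1, 2, 3].

**Claim 3.7** *If $\mathrm{gap}(Z)\ge a>0$, then $\langle g_Z,f\rangle\ge a/(2m)$ with probability at least $a/(2m)$.*

**Proof:** Changing the law of the $i$-th example after $Z$ from $\mathcal D_0$ to $\mathcal D_f$ changes the acceptance probability by $\mathbf E[\langle g_Z,f\rangle\mid i]$. These changes telescope, so $\mathbf E\langle g_Z,f\rangle=\mathrm{gap}(Z)/(m-j)\ge a/m$. The claim follows because $\langle g_Z,f\rangle\le1$. □

We also use the boosting method of Kalai and Kanade [5] and Feldman [4]. We include its proof because we need the exact dependence on a very small success probability.

**Theorem 3.8 (Agnostic boosting [4, 5])** *Suppose a procedure draws at most $B$ examples and, without calling $\mathcal R$, lists at most $\ell$ hypotheses with values in $[-1,1]$, each evaluated with at most $B$ calls. Suppose that whenever $\mathsf{cor}^*(f)\ge\delta'$, with probability at least $p$ some listed $g$ has $\langle g,f\rangle\ge\tau$. Then a black-box learner achieves*
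$$\langle h,f\rangle\ge\mathsf{cor}^*(f)-\delta'-\tau$$
*with probability $3/4$, for every $f$. It uses at most $M/p$ examples and has cost at most $M\ell/p$, where $M=\mathrm{poly}(B,1/\tau,\ln(2\ell/p))$.*

**Proof:** Let $\omega(t)=\min\{1,(1-t)_+\}$ and $\phi(t)=\int_t^\infty\omega$. Then $\phi\ge0$, $\phi(0)=1/2$, and $\phi(t+s)\le\phi(t)-s\omega(t)+s^2/2$.

Maintain a real function $H$, initially $0$. Keep each label with probability $\omega(yH(x))$ and otherwise replace it by a uniform sign. This simulates the extension given by $f_H(x)=\mathbf E[y\,\omega(yH(x))\mid x]$.

In each round, run the procedure $O(p^{-1}\ln(2/\tau))$ times on this extension. Add $-h$ to the candidates, where $h=\mathrm{sign}\,H$. Estimate all their correlations with $f_H$ to within $\tau/4$ on one fresh sample. If some $g$ has estimate at least $3\tau/4$, replace $H$ by $H+\tau g/2$. Otherwise output $h$.

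With accurate estimates, each update lowers $\mathbf E\,\phi(yH(x))$ by at least $\tau^2/8$. So we may stop after $4/\tau^2+1$ rounds, which gives the stated resources. With probability at least $3/4$, all estimates are accurate and the procedure succeeds at least once in every round where its promise holds. At termination we then have $\langle -h,f_H\rangle<\tau$, and $\langle c,f_H\rangle<\delta'$ for all $c\in\mathcal C$.

Finally, $(c(x)-h(x))y$ is positive only if $y\ne h(x)$, and in that case $\omega(yH(x))=1$. Hence $\langle c-h,f\rangle\le\langle c-h,f_H\rangle<\delta'+\tau$. □

Our procedure chooses $j\in\{0,\dots,m-1\}$ uniformly, draws $j$ examples, negates their labels to obtain $Z$, and outputs $g_Z$. Put $k^+=k+4\sqrt{2k/\delta}$.

**Claim 3.9** *Let $1\le k\le\delta e^{-\Lambda/2}\sqrt m/48$ and $\mathsf{cor}^*(f)\ge\delta-2k/m$. For some $j<m$, a list $Z$ of $j$ negated examples has $\mathrm{gap}(Z)\ge1/8$ with probability at least $e^{-\Lambda k^+}/16$.*

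By Claims 3.7 and 3.9, Theorem 3.8 applies with $\delta'=\delta-2k/m$, $\tau=1/(16m)$, $\ell=1$ and $p=e^{-\Lambda k^+}/(256m^2)$. The gain is at least $(k-1)/m$. Shifting $k$ by one proves Lemma 3.2. It remains to prove the claim.

**Proof of Claim 3.9.** Let $c$ be a best concept, and let $w\le w_0+k/m$ be its error. If $w\le w_0$, the empty list has gap at least $1/3$. So assume $w>w_0$. For large $m$ we have $1-2w\ge\delta/2$, and hence $1<(1-w)/w\le e^\Lambda$.

Write $\mathcal P=\mathcal D_f$. Obtain a distribution $\mathcal S$ from $\mathcal P$ by multiplying the mass of the examples misclassified by $c$ by $(1-w)/w$, and the mass of the others by $w/(1-w)$. A bar denotes negation of labels. Thus $c$ has error $1-w$ on $\mathcal S$ and error $w$ on $\bar{\mathcal S}$. With $\alpha=k/((1-2w)m)$, define
$$\mathcal P_1=\mathcal P-\alpha\mathcal S+\alpha\bar{\mathcal S},\qquad \mathcal P_2=(1-\alpha)\mathcal P+\alpha\bar{\mathcal S},\qquad \mathcal P_3=(1-\alpha)\mathcal D_0+\alpha\bar{\mathcal S}.$$

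Since $\alpha e^\Lambda\le1$, the first of these is a probability distribution. Its marginal is $\mathcal D$, and $c$ has error $w-\alpha(1-2w)\le w_0$ on it. So $\mathcal R$ accepts $\mathcal P_1^m$ with probability at least $2/3$.

Pointwise, $\mathcal S\le e^\Lambda\mathcal P$ and $\bar{\mathcal S}\le2e^\Lambda\mathcal D_0$. Therefore
$$\chi^2(\mathcal P_1\|\mathcal P_2)\le\frac{\alpha^2}{1-\alpha}\chi^2(\mathcal S\|\mathcal P)\le2\alpha^2e^\Lambda,\qquad \chi^2(\mathcal P_3\|\mathcal D_0)=\alpha^2\chi^2(\bar{\mathcal S}\|\mathcal D_0)\le2\alpha^2e^\Lambda .$$
By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the $m$-fold products in each pair are within total variation $\alpha\sqrt{me^\Lambda}\le1/24$. So the acceptance probability on $\mathcal P_2^m$ exceeds that on $\mathcal P_3^m$ by at least $1/4$.

This difference equals $\mathbf E\,\mathrm{gap}(Z)$, where $Z$ consists of $\mathrm{Bin}(m,\alpha)$ independent draws from $\bar{\mathcal S}$. Hence $\mathrm{gap}(Z)\ge1/8$ with probability at least $1/8$.

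The sum $\Delta(Z)=\sum_{(x,y)\in Z}y\,c(x)$ has mean $m\alpha(1-2w)=k$ and variance at most $m\alpha\le2k/\delta$. By Chebyshev's inequality, it exceeds $k^+$ with probability at most $1/16$. So for some $j$, the lists with $\mathrm{gap}(Z)\ge1/8$ and $\Delta(Z)\le k^+$ have mass at least $1/16$ under $\bar{\mathcal S}^j$. Here $j<m$, since a list of length $m$ has gap $0$. Each of these lists satisfies
$$\bar{\mathcal S}^j(Z)=\Big(\frac{1-w}{w}\Big)^{\Delta(Z)}\bar{\mathcal P}^j(Z)\le e^{\Lambda k^+}\bar{\mathcal P}^j(Z).$$
Summing over them proves the claim. □

### 3.2 A Refuter That Hides the Errors — Proof of Lemma 3.3

The refuter we build compares the labels with a secret decoy labelling and counts the net number of errors corrected. This comparison cancels the $\sqrt m$ sampling noise. A learner who sees the decoy does not know where the errors are, so each flip is a bet at unfavourable odds. The constant $\Lambda$ is the gambler's ruin exponent of these bets.

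Shifting $k$ by one, we consider a learner with gain $(k+1)/m$ and cost $q$. We may assume that $k$ exceeds a large constant, since otherwise the bound is trivial. Let $\mathcal D$ be uniform, with $2^n\ge(1000qm)^2$, and let $w=w_0+k/m$.

Choose a uniformly random *decoy* $f_0:\{\pm1\}^n\to\{\pm1\}$. Independently, put each point in a set $W$ with probability $w$. Let $c=-f_0$ on $W$ and $c=f_0$ elsewhere, and let $\mathcal C=\{c\}$. On input $(x_i,y_i)_{i\le m}$, the refuter computes
$$E=\{i:y_i\ne f_0(x_i)\},\qquad \Delta=\sum_{i\in E}y_i\,c(x_i).$$
Each summand is $+1$ if $x_i\in W$ and $-1$ otherwise. The refuter accepts if and only if the $x_i$ are distinct and
$$\Delta+7\sqrt{|E|}\ \ge\ k .$$

**Claim 3.10** *If $|\langle c,f_0\rangle-(1-2w)|\le1/m$, then $F(f)\ge2/3$ for every $f$ with $\langle c,f\rangle\ge\delta$.*

**Proof:** We have $\Delta=\sum_{i\le m}(y_i-f_0(x_i))c(x_i)/2$, so $\mathbf E\Delta=m\langle c,f-f_0\rangle/2\ge k-1/2$. Let $\mu=\mathbf E|E|$. Then $\mu\ge k-1/2\ge64$, and both $\Delta$ and $|E|$ have variance at most $\mu$.

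By Chebyshev's inequality, with probability at least $7/8$ we have both $\Delta\ge k-1/2-4\sqrt\mu$ and $|E|\ge\mu/2$. These imply $\Delta+7\sqrt{|E|}\ge k$. Two points coincide with probability at most $m^22^{-n}\le10^{-6}$. □

**Claim 3.11** *Fix $f_0$ and an input. Over the choice of $W$, the refuter accepts with probability at most $\pi=\exp(-\Lambda k+O(\sqrt k))$.*

**Proof:** We may assume the points are distinct. Then $\Delta$ is a sum of $|E|$ independent signs $\xi$ with $\mathbf{Pr}[\xi=1]=w$. Let $t=1/\sqrt k\le\delta/2$ and $b=\ln\frac{1-w}w-t$. Since $1-2w\ge\delta/2$, we have $0\le b\le\Lambda$, and Hoeffding's lemma gives
$$\mathbf E\,e^{b\xi}=(1-w)e^{-t}+we^t\le e^{-(1-2w)t+t^2/2}\le e^{-\delta t/4}.$$
By Markov's inequality, the acceptance probability is at most
$$\exp\big(-bk+7b\sqrt{|E|}-\delta t|E|/4\big)\le\exp\big(-bk+49b^2/(\delta t)\big).$$
Finally, $bk=\Lambda k-O(k^2/m)-\sqrt k$, and $k^2/m\le\sqrt k$. □

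Claim 3.11 gives $\mathbf E\,F(0)\le\pi\le1/100$. The hypothesis of Claim 3.10 fails with probability at most $m^22^{-n}$. So with probability at least $0.9$, that hypothesis holds and $\mathcal R$ is a $(\delta,m)$-refuter. In that event, the learner run on $\mathcal D_{f_0}$ must achieve, with probability $3/4$,
$$\langle h,f_0\rangle\ \ge\ \langle c,f_0\rangle-\delta+2(k+1)/m\ \ge\ 1/m. \tag{2}$$

Now repeat the run with the same examples and coins, answering every call by $0$ and stopping if the cost would exceed $q$. Answer the calls of the hypothesis in the same way, and call the resulting function $h_0$. This run, including one evaluation at a random point, is independent of $W$. By Claim 3.11, the true oracle agrees with all its answers except with probability $q\pi$. Applying (1) to $h_0$ gives
$$\mathbf E|\langle h,f_0\rangle|\le2q\pi+\mathbf E|\langle h_0,f_0\rangle|\le2q\pi+\frac1{500m}.$$
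If $q\le1/(1000m\pi)$, then (2) holds with probability at most $1/250$, a contradiction. Hence $q>1/(1000m\pi)$, which proves the lemma. □

### 3.3 From Refutation to Learning by Exhaustive Search — Proof of Lemma 3.4

We now try all labellings of $O(\sqrt m)$ hint points, so that one labelling agrees with the best concept. Put
$$\gamma=(z-\eta)\sqrt{\frac{1-\delta}m},\qquad \delta'=\delta-2\gamma,\qquad \beta=\frac{2\gamma}{1-\delta},\qquad J=\lceil2\beta m\rceil=O(\sqrt m).$$
Besides $g_Z$, we use the influence of one more label when all remaining labels are random:
$$u_Z(x)=\tfrac12\big[F_{Z,(x,+1)}(0)-F_{Z,(x,-1)}(0)\big].$$
Let $\hat u_Z$ be its empirical version, averaged over $m^4$ independent choices of the remaining examples and the coins. Then $\mathbf E|\hat u_Z(x)-u_Z(x)|\le m^{-2}$ for every $x$.

The procedure chooses $j\in\{0,\dots,J\}$ uniformly and draws $j$ points from $\mathcal D$. For each of their $2^j$ labellings $Z$, it lists $g_Z$ and the functions $\mathrm{clip}(\hat u_Z/\theta)$ for $\theta\in\{1/m,2/m,\dots,1\}$. All labellings share the same auxiliary examples, so $O(m^5)$ examples suffice.

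We will show that if $\langle c,f\rangle\ge\delta'$ for some $c\in\mathcal C$, then with probability $1/\mathrm{poly}(m)$ a listed hypothesis has correlation $\Omega(1/m)$ with $f$. Theorem 3.8 then gives gain $\gamma-O(1/m)$, and the lemma follows on replacing $\eta$ by $\eta/2$.

Let $I(a)=\Phi'(\Phi^{-1}(a))$ be the Gaussian isoperimetric function, with $I(0)=I(1)=0$. It is concave. The next claim is a variant of the level-1 inequality (see [9]), and we prove it at the end of this subsection.

**Claim 3.12** *For every $Z$ with $|Z|\le J$ there is $\theta\in\{1/m,\dots,1\}$ such that $\psi_Z=\mathrm{clip}(u_Z/\theta)$ satisfies*
$$m\langle c,u_Z\rangle\le\sqrt{(1-\delta)m}\;I(F_Z(0))+O(1)+O(\sqrt m)\,\langle\psi_Z,f\rangle_+ .$$

Call $(x,c(x))$ with $x\sim\mathcal D$ a *correct hint*, and let $G(s)=F(sc)$. We distinguish two cases.

*Case 1: $G(\beta)\le\Phi(z-\eta)$.* Let $Z$ consist of $\mathrm{Bin}(m,\beta)$ correct hints. Then $\mathbf E F_Z(0)=G(\beta)$. Also $\mathbf EF_Z(f)=F((1-\beta)f+\beta c)\ge2/3$, because this extension has correlation at least $\delta'+\beta(1-\delta')\ge\delta$ with $c$. Thus $\mathbf E\,\mathrm{gap}(Z)=\Omega(1)$.

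Since $\mathbf{Pr}[|Z|>J]\le e^{-\beta m/3}$, with constant probability both $|Z|\le J$ and $\mathrm{gap}(Z)=\Omega(1)$. The same then holds conditionally on some length $j\le J$, which the procedure chooses with probability $1/(J+1)$. Claim 3.7 finishes this case.

*Case 2: $G(\beta)>\Phi(z-\eta)$.* Since $G(0)\le\Phi(-z)$, there is a subinterval of $[0,\beta]$ on which $G$ passes from $\Phi(-z)$ to $\Phi(z-\eta)$ while staying between these values. The mean value theorem, applied to $\Phi^{-1}\circ G$, gives $s\le\beta$ with $G(s)\in[1/3,2/3]$ and
$$G'(s)\ \ge\ \frac{2z-\eta}{\beta}\,I(G(s))\ \ge\ (1+\eta)\sqrt{(1-\delta)m}\;I(G(s)). \tag{3}$$

Let $Z$ consist of $\mathrm{Bin}(m-1,s)$ correct hints. Differentiating the product measure gives $G'(s)=m\,\mathbf E\langle c,u_Z\rangle$. Moreover $|\mathbf EF_Z(0)-G(s)|\le s$, as the two experiments differ only in the law of one example. By concavity, $\mathbf E\,I(F_Z(0))\le I(G(s))+O(1/\sqrt m)$.

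Lists longer than $J$ contribute at most $me^{-\beta m/3}=o(1)$ to $G'(s)$. So Claim 3.12 yields
$$G'(s)\le\sqrt{(1-\delta)m}\;I(G(s))+O(1)+O(\sqrt m)\,\mathbf E\big[\mathbf 1_{|Z|\le J}\langle\psi_Z,f\rangle_+\big].$$
By (3), the last expectation is $\Omega(1)$. Hence for some $j\le J$, a list of $j$ correct hints has $\langle\psi_Z,f\rangle=\Omega(1)$ with constant probability. Since $\theta\ge1/m$, replacing $u_Z$ by $\hat u_Z$ changes this correlation by at most $2/m$ with probability at least $1/2$. This finishes the second case.

**Proof of Claim 3.12.** Write $u=u_Z$, $a=F_Z(0)$ and $m'=m-|Z|$. Let $\theta$ be the least multiple of $1/m$ strictly above $I(a)/(2\sqrt{(1-\delta)m})$. Since $\mathbf E|c-f|=1-\langle c,f\rangle\le1-\delta'$,
$$\langle c,u\rangle\le\theta\langle c,\psi_Z\rangle+\mathbf E(|u|-\theta)_+\le\theta(1-\delta')+\theta\langle\psi_Z,f\rangle+\mathbf E(|u|-\theta)_+ . \tag{4}$$

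To bound the last term, let $\sigma=\mathrm{sign}(u)\mathbf 1_{|u|>\theta}$ and $r=\mathbf{Pr}[|u|>\theta]$. Run $\mathcal R$ on $Z$ and $m'$ examples $(x_i,y_i)$ from $\mathcal D_0$, and let $Y=\sum_iy_i\sigma(x_i)$. By symmetry, $\mathbf E[\mathcal R\cdot Y]=m'\langle\sigma,u\rangle$.

We use the Wasserstein form of the central limit theorem [8, Chapter 3]. For a sum of i.i.d. centred variables $\xi$, it says that the expectation of any 1-Lipschitz function is within $O(\mathbf E|\xi|^3/\mathbf E\xi^2)$ of its expectation under the Gaussian of the same mean and variance. For $Y$ this ratio is $1$.

For every $t$ we have $\mathcal R\cdot Y\le t\,\mathcal R+(Y-t)_+$. Taking $t=\sqrt{m'r}\,\Phi^{-1}(1-a)$ and evaluating the Gaussian expectation gives
$$m'\langle\sigma,u\rangle\le\sqrt{m'r}\,I(a)+O(1).$$
(If $r=0$ or $a\in\{0,1\}$, the left side is $0$.) Consequently,
$$\mathbf E(|u|-\theta)_+=\langle\sigma,u\rangle-\theta r\le\frac{I(a)^2}{4\theta m'}+O(1/m).$$
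Recall that $m'=m-O(\sqrt m)$ and $\delta'=\delta-O(1/\sqrt m)$. So each of $m\theta(1-\delta')$ and $mI(a)^2/(4\theta m')$ is at most $\frac12\sqrt{(1-\delta)m}\,I(a)+O(1)$. Also $m\theta=O(\sqrt m)$. Multiplying (4) by $m$ proves the claim. □

### 3.4 The Statistical Barrier — Proof of Lemma 3.5

Let $\gamma_1=(z+\eta/2)\sqrt{(1-\delta)/m}$. Let $A$ consist of the first $\lfloor(\delta-2\gamma_1)2^n\rfloor$ points in lexicographic order, and let $a$ be its density. Let $\mathcal C$ contain all concepts that equal $+1$ outside $A$. The refuter accepts if and only if $\sum_{i:x_i\notin A}y_i\ge\gamma_1m$.

Put $b=\langle f,\mathbf 1_{A^c}\rangle$. Each example contributes $\pm1$ with probabilities $(1-a\pm b)/2$, so the acceptance probability increases with $b$. If $\mathsf{cor}^*(f)\ge\delta$, then $b\ge\delta-a\ge2\gamma_1$.

At $b=0$ and at $b=2\gamma_1$, each contribution has variance $1-\delta+o(1)$. By the central limit theorem, the two acceptance probabilities tend to $\Phi(-z-\eta/2)<1/3$ and $\Phi(z+\eta/2)>2/3$. So this is a $(\delta,m)$-refuter.

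Now let $f$ consist of random signs on $A$ and vanish elsewhere. Then $\mathsf{cor}^*(f)=a$, and the stated gain requires
$$\langle h,f\rangle\ge\eta\sqrt{(1-\delta)/m}-2^{-n}\ge1/m.$$
By (1), this has probability at most $1/500$. □

## 4 Learning in the Non-Black-Box Scenario

Daniely, Linial and Shalev-Shwartz [10] used the implication from learning to refutation to prove hardness of improper learning. Vadhan [3] proved the converse for distribution-free realizable learning. Kothari and Livni [2] proved it for distribution-specific agnostic learning, with excess error $\delta+\epsilon$, and Nimavat [1] obtained $\delta/2-1/m^4$. Later work on weak oracles [11] and testable learning [12] quotes the bound of [2]. We know of no earlier improvement on the gain in [1], and of no earlier limit on it.

The fixed marginal is essential to Lemma 3.3. Suppose a refuter works for *all* marginals, and the best concept has error $w_0+t$. Reweighting its correct and incorrect examples lowers the error to $w_0$ at $\chi^2$-distance $O(t^2)$. If $t$ is a small multiple of $1/\sqrt m$, the empty hint list therefore has constant gap. Claim 3.7 and Theorem 3.8 then give gain $\Omega(1/\sqrt m)$ at polynomial cost.

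The reductions in [1, 2, 3] are all black-box, so one may hope that reading the refuter's code would beat Lemma 3.3. We now rule out any polynomial improvement, assuming LWE in the form used for lockable obfuscation [13, 14, 15]. In this section, learners are uniform randomized polynomial-time algorithms that output circuits.

**Theorem 4.1** *Assume LWE, and fix $\delta,\zeta\in(0,1)$. There is a sequence of instances $(\mathcal C,\mathcal D)$ indexed by $\lambda$, with $n$ and $m$ both $\lambda^{\Theta(1)}$, such that:*

- *one uniform polynomial-time algorithm is a $(\delta,m)$-refuter for all large $\lambda$; and*
- *every uniform polynomial-time learner fails to have gain $m^{\zeta-1}$ for all large $\lambda$.*

On these same instances, Lemma 3.2 gives gain $\Omega(\ln m/m)$ in polynomial time. Lemma 3.4 gives gain $\Omega(1/\sqrt m)$ from polynomially many examples, given more time.

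We use pseudorandom functions [17], which exist under LWE, and the following two results.

**Theorem 4.2 (Lockable obfuscation [13, 14, 15])** *Under LWE there is an efficient randomized map from a polynomial-size circuit $\Pi$ and a lock $u\in\{0,1\}^\lambda$ to a circuit $\mathcal O$ such that:*

*(i) $\mathcal O(e)=1$ whenever $\Pi(e)=u$;*

*(ii) for each fixed $e$ and uniform $u$, the probability that $\mathcal O(e)=1$ is negligible;*

*(iii) for uniform $u$, $\mathcal O$ is computationally indistinguishable, even given $\Pi$, from the output of an efficient simulator that knows only $\lambda$ and the size parameters of $\Pi$.*

**Theorem 4.3 (List decoding, see [16])** *For all $\lambda$ and $\epsilon>0$ there is a code $\mathrm{Enc}:\{0,1\}^\lambda\to\{\pm1\}^L$, computable in time $\mathrm{poly}(\lambda/\epsilon)$, with the following property. Given $v\in\{\pm1\}^L$, one can list all $u$ with $v\cdot\mathrm{Enc}(u)\ge\epsilon L$ in time $\mathrm{poly}(\lambda/\epsilon)$.*

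By repeating the codeword and decoding each copy, we may assume $L\ge\lambda/\epsilon^2$.

We will replace the random set $W$ of Section 3.2 by a halfspace that encodes the lock. Uniform points say nothing about the lock. The next lemma shows that any sufficiently spread-out distribution with half its mass in the halfspace reveals it.

**Lemma 4.4** *For each fixed $\theta>0$ there are polynomially bounded $L,k\ge\lambda$, an efficient map $\mathrm{Enc}:\{0,1\}^\lambda\to\{\pm1\}^L$, and a $\mathrm{poly}(\lambda)$-time algorithm $\mathrm{Dec}$ with the following property for large $\lambda$. Put $T_u(v)=v\cdot\mathrm{Enc}(u)/\sqrt L$. Suppose a distribution $\mu$ on $\{\pm1\}^L$ has $\mu(v)\le2^{\lambda-L}$ for all $v$, and $\mu(T_u\ge\theta)\ge1/2$. Then from $k$ samples of $\mu$, $\mathrm{Dec}$ outputs a list containing $u$ with probability at least $9/10$.*

**Proof:** Write $a=\mathrm{Enc}(u)$, $T=T_u$ and $v^S=\prod_{i\in S}v_i$.

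*A low-degree moment is biased.* This step is a simple case of the principle that bounded independence fools halfspaces [18]. There are constants $d$ and $\rho_0>0$ such that every bounded random variable that is at least $\theta$ with probability at least $1/2$ has a moment of order at most $d$ differing from the standard Gaussian one by at least $2\rho_0$. Otherwise, by the method of moments, a sequence of such variables would converge in law to the Gaussian, contradicting $\Phi(-\theta)<1/2$.

Under the uniform distribution, the moments of $T$ tend to the Gaussian ones. So for large $\lambda$, some $j\le d$ has $|\mathbf E_\mu T^j-\mathbf E_{\rm unif}T^j|\ge\rho_0$. Expand $T^j$ in the orthonormal polynomials
$$e_r(v)=\binom Lr^{-1/2}\sum_{|S|=r}a^Sv^S,\qquad 0\le r\le j.$$
The squares of the coefficients sum to $\mathbf E_{\rm unif}T^{2j}=O(1)$. Hence $|\mathbf E_\mu e_r|\ge\rho$ for some $1\le r\le d$, where $\rho>0$ depends only on $\theta$. Define $\nu_S=\binom L{|S|}^{1/2}\mathbf E_\mu v^S$. We have shown that
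$$\big|\operatorname{avg}_{|S|=r}a^S\nu_S\big|\ge\rho .$$

*The bias is spread out.* This step is the level-$d$ inequality [9]. Let $g(v)=\sum_{|S|=r}(\mathbf E_\mu v^S)\,v^S$. With norms taken under the uniform distribution, the density bound and hypercontractivity give
$$\|g\|_2^2=\mathbf E_\mu g\le(\mathbf E_\mu|g|^\lambda)^{1/\lambda}\le2\|g\|_\lambda\le2\lambda^{d/2}\|g\|_2 .$$
Thus $\operatorname{avg}_{|S|=r}\nu_S^2=\|g\|_2^2\le K$, where $K=4\lambda^d$. Put $B=2K/\rho$ and $\xi_S=\mathrm{clip}(\nu_S/B)$. Since $|\nu_S-B\xi_S|\le\nu_S^2/B$,
$$\big|\operatorname{avg}_{|S|=r}a^S\xi_S\big|\ge\frac{\rho}{2B}=:8\epsilon .$$
This $\epsilon=1/\mathrm{poly}(\lambda)$ does not depend on $L$, so we may take $\mathrm{Enc}$ from Theorem 4.3 for this $\epsilon$. By averaging, some set $V$ of size $r-1$ has $|\operatorname{avg}_{i\notin V}a_i\,\xi_{V\cup\{i\}}|\ge8\epsilon$.

*Decoding.* From polynomially many samples, $\mathrm{Dec}$ computes estimates $\hat\xi_S\in[-1,1]$ for all $1\le|S|\le d$. With probability $0.99$, all are accurate to within $\epsilon$. For each $V$ with $|V|<d$ and each sign, it draws a word with independent coordinates, of mean $\pm\hat\xi_{V\cup\{i\}}$ for $i\notin V$ and mean $0$ for $i\in V$. It list-decodes all these words.

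For the right $V$ and sign, the expected inner product with $a$ is at least $7\epsilon(L-d)\ge3\epsilon L$. By Hoeffding's inequality, the inner product is at least $\epsilon L$ except with probability $e^{-2\epsilon^2L}\le e^{-2\lambda}$. □

**Proof of Theorem 4.1.** Choose $\theta>0$ with $\Phi(-\theta)>w_0$, and apply Lemma 4.4. Let $m$ be a power of $\lambda$ large enough that $3k\le m^\zeta$, and put $w=w_0+2k/m$.

Choose a uniform lock $u$ and an independent pseudorandom function $f_0:\{\pm1\}^L\to\{\pm1\}$. Let $W$ consist of the $\lceil w2^L\rceil$ points with largest $T_u$, breaking ties lexicographically. Since $w\to w_0$, the central limit theorem gives $W\subseteq\{T_u\ge\theta\}$ for large $\lambda$. As before, let $c=-f_0$ on $W$ and $c=f_0$ elsewhere, and let $\mathcal C=\{c\}$.

The circuit $\Pi$ takes $m$ pairs $(v,y)$, coins for $\mathrm{Dec}$, and an index $i$. It runs $\mathrm{Dec}$ on the first $k$ points with $y\ne f_0(v)$ and outputs the $i$-th entry of the list. If there are too few points or entries, it outputs $0^\lambda$. Note that $\Pi$ is independent of $u$. Let $\mathcal O$ be its obfuscation with lock $u$.

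Let $\mathcal D$ be the law of $x=(\mathcal O,v)$, where the prefix $\mathcal O$ is fixed and $v$ is uniform. We regard $c$ and $f_0$ as functions of $x$. The refuter reads $\mathcal O$ from an example and picks coins. It accepts if $\mathcal O$ outputs $1$ on its pairs and coins for some index $i$.

*Completeness.* Let $\langle c,f\rangle\ge\delta$, and let $E$ be the event $y\ne f_0(v)$ under $\mathcal D_f$. Then
$$\mathbf{Pr}[E,\ v\in W]-\mathbf{Pr}[E,\ v\notin W]=\tfrac12\langle c,f-f_0\rangle\ge2k/m .$$
So $\mathbf{Pr}[E]\ge2k/m$. The law $\mu$ of $v$ given $E$ satisfies $\mu(W)\ge1/2$ and $\mu(v)\le m2^{-L}\le2^{\lambda-L}$. Except with probability $e^{-k/4}$, at least $k$ examples lie in $E$, and the first $k$ of them are independent draws from $\mu$. By Lemma 4.4 and (i), the refuter accepts with probability at least $2/3$.

*Soundness.* Under $\mathcal D_0$, the pairs $(v,y)$ and the coins are independent of $u$ and $\mathcal O$. By (ii) and a union bound over $i$, the expectation of $F(0)$ over the instance is negligible.

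*Hardness.* Since $m^{\zeta-1}\ge3k/m$, the stated gain on $\mathcal D_{f_0}$ requires
$$\langle h,f_0\rangle\ge(1-2w-2^{1-L})-\delta+6k/m\ge1/m .$$
Consider the efficient test that runs the learner and accepts if the empirical correlation of $h$ with $f_0$ on $\lambda m^2$ fresh points is at least $1/(2m)$. When $\langle h,f_0\rangle\ge1/m$, it accepts with all but negligible probability.

By (iii), replacing $\mathcal O$ by a simulated circuit changes the acceptance probability negligibly. The test then uses $f_0$ only as an oracle, so we may also replace $f_0$ by a truly random function. By (1), with $L$ in place of $n$, and Hoeffding's inequality, the test now accepts with negligible probability. Hence each learner achieves the gain with negligible probability over the instance and its run.

Finally, choose an instance independently for each $\lambda$. Negligible probabilities are summable, and there are countably many learners. By Markov's inequality and the Borel–Cantelli lemma, almost surely the refuter is sound for all large $\lambda$, and each learner fails for all large $\lambda$. Fix one such sequence of instances. □

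## 5 Conclusion

For fixed $\delta\in(0,1)$, the excess error $\delta/2-1/m^4$ of [1] improves to $\delta/2-\Theta(\ln m/m)$ in polynomial time, and no black-box reduction of polynomial cost does better. With unlimited calls, the answer is $\delta/2-(z+o(1))\sqrt{(1-\delta)/m}$. Under LWE, uniform polynomial-time learners cannot in general improve the exponent of $m$, whatever use they make of the refuter.

Three questions remain open. We have not found the constant in the exponent of the cost when the gain is a large constant fraction of its statistical limit. Theorem 4.1 leaves a gap between $\ln m/m$ and $m^{\zeta-1}$. Finally, its class is a single secret concept, so it does not apply to learners given advice about $\mathcal C$. An example with an explicit class over the uniform distribution would remove this restriction.
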